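# Stochastic Gradient Descent on Separable Data Without a Margin: The Critical Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nacson, Srebro and Soudry proved that stochastic gradient descent (SGD) with a small fixed learning rate converges almost surely to zero loss on a finite separable dataset. For the logistic loss, we determine how far this extends to separable distributions on the unit ball of $\mathbb R^d$, whose margin may be zero. Let $F(s)$ be the mass within distance $s$ of a separating hyperplane, and let
$$A=\liminf_{s\to0}\frac{\log^2(1/F(s))}{\log(1/s)}.$$
We prove that, with learning rate $\eta$ and minibatch size $B$, the last iterate converges almost surely to zero loss if $\eta/B<A/2$. The constant is exact. Whenever $\eta/B>A/2$, there is a distribution in $\mathbb R^3$ with this $A$ on which SGD almost surely misclassifies 99% of the data infinitely often. For $A=0$, one distribution defeats every fixed learning rate and minibatch size. The proofs rest on a bound for loss spikes that needs no separability: the loss at time $t$ exceeds its best earlier value by a factor of at most $\exp\big((1+o(1))\sqrt{2(\eta/B)\log t}\big)$.

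## 1 INTRODUCTION

Learning rate decay is the usual way to remove the noise of SGD. Nacson, Srebro and Soudry (2019) showed that separable classification does not need it. On a finite dataset with margin $\gamma$, the iterates reach zero loss without decay or averaging, provided $\eta/B$ is below a threshold proportional to $\gamma^2$. Later work showed that, for the logistic loss, large learning rates also succeed when the margin is positive (Wu et al., 2024; Emmanouilidis et al., 2026a,b).

A finite separable dataset always has a positive margin, but a separable distribution need not. The uniform distribution on a ball, labeled by a halfspace, has none. One might expect this to affect only the speed of convergence, since the gradient noise still vanishes with the loss. We therefore ask:

*If the data are separable but have no margin, which fixed learning rates give exact convergence?*

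There turns out to be a critical value. It is proportional to the minibatch size, independent of the dimension, and set by the mass near the decision boundary.

**Our contributions.** For logistic regression on bounded data in any finite dimension, we prove:

- At every fixed learning rate, the log-loss rises above its running minimum by at most $(1+o(1))\sqrt{2(\eta/B)\log t}$ (Theorem 1).
- If $\eta/B<A/2$, the loss converges to zero almost surely (Theorem 2).
- Under a polynomial margin condition, the last iterate converges at a polynomial rate whose exponent does not depend on $\eta$ (Corollary 1).

We then show that the threshold cannot be raised:

- Above it, the loss can be unbounded and the error can return to nearly one infinitely often, almost surely and from every initialization (Theorem 3).

## 2 PRELIMINARIES

We absorb the labels into the inputs. The data are then a distribution $\mu$ on $\mathbb R^d$, and $w$ classifies $x$ correctly if $x^\top w>0$.

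**Assumption 1.** $\|x\|\le1$ almost surely.

**Assumption 2.** There is a unit vector $w_*$ with $x^\top w_*>0$ almost surely.

Let $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$. Write
$$\mathcal L(w)=\mathbb E\,\ell(x^\top w),\qquad G(w)=\mathbb E\,g(x^\top w),\qquad \mathrm{err}(w)=\mu(x^\top w\le0).$$
From an arbitrary fixed $w(0)$, SGD iterates
$$w(t+1)=w(t)+h\sum_{i=1}^B g\big(x_{t,i}^\top w(t)\big)\,x_{t,i},\qquad h=\frac\eta B,\tag{1}$$
with independent $x_{t,i}\sim\mu$. For $B=1$ and an empirical distribution $\mu$, this is the sampling with replacement of Nacson et al. (2019). Let $\mathcal F_t$ be the history before step $t$, and let $\psi(t)=\log\mathcal L(w(t))$.

**Definition 1.** Let $F(s)=\mu(x^\top w_*\le s)$. The *margin index* of $(\mu,w_*)$ is
$$A=\liminf_{s\to0}\frac{\log^2(1/F(s))}{\log(1/s)}\in[0,\infty].$$

A positive margin gives $A=\infty$, and so does any bound $F(s)=O(s^\alpha)$ with $\alpha>0$.

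We use the following elementary facts. We have $0<g\le\min(1,\ell)$, and both $\log\ell$ and $\log g$ are 1-Lipschitz. Hence $\log\mathcal L$ is 1-Lipschitz and $|\psi(t+1)-\psi(t)|\le\eta$. By convexity,
$$\mathcal L(w)-\mathcal L(u)\le G(w)\,\|w-u\|.\tag{2}$$

The next lemma is a perceptron inequality that holds at every learning rate.

**Lemma 1.** Let $\xi(x;w,u)=g(x^\top w)\,\big(x^\top(w-u)+\eta/2\big)$. For all $u$,
$$\|w(t+1)-u\|^2\le\|w(t)-u\|^2+2h\sum_{i=1}^B\xi(x_{t,i};w(t),u),\tag{3}$$
$$\xi(x;w,u)\le e^{\eta/2}\ell(x^\top u)-\ell(x^\top w).\tag{4}$$
Consequently $\|w(t)\|=O(\sqrt t)$ surely, and
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L(w(t))\le e^{\eta/2}\mathcal L(u)+\frac{\|w(0)-u\|^2}{2\eta T}.\tag{5}$$

*Proof.* The squared length of the step is at most $h\eta\sum_i g(x_{t,i}^\top w(t))$. Expanding the square gives (3). By convexity, $\xi\le\ell(x^\top u-\eta/2)-\ell(x^\top w)$, which gives (4). Taking $u=0$ bounds the norm. Taking expectations and summing over $t$ gives (5). ∎

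Under Assumption 2 we have $\inf\mathcal L=0$. So (5) and Fatou's lemma give $\liminf_t\mathcal L(w(t))=0$ almost surely, for every $\eta$. What remains to be decided is whether the loss stays small.

## 3 MAIN RESULT 1: BELOW THE CRITICAL LEARNING RATE THE LOSS CONVERGES TO ZERO

We first bound how far the loss can rise.

**Theorem 1.** Under Assumption 1, for every $\eta$, $B$ and $w(0)$, almost surely
$$\limsup_{t\to\infty}\frac1{\sqrt{\log t}}\,\log\frac{\mathcal L(w(t))}{\min_{s\le t}\mathcal L(w(s))}\le\sqrt{\frac{2\eta}B}.$$

**Theorem 2.** Under Assumptions 1 and 2, if $\eta/B<A/2$, then $\mathcal L(w(t))\to0$ and $\mathrm{err}(w(t))\to0$ almost surely, from every $w(0)$.

Both theorems are proved in Appendix A. The dimension enters only through the following lemma.

**Lemma 2.** Let $M=10\cdot17^d$ and $r>0$. Suppose $p_1,\dots,p_M\in\mathbb R^d$ satisfy
$$\|p_l-p_i\|\le\|p_j-p_i\|+r\qquad\text{for all }i<j<l.\tag{6}$$
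Then $\|p_{i+1}-p_i\|\le8r$ for some $i$.

*Proof.* Suppose every $d_i=\|p_{i+1}-p_i\|$ exceeds $8r$, and translate so that $p_M=0$. From each pair $(p_i,p_{i+1})$ with $i$ odd, select a point $v$ with $\|v\|\ge d_i/2>4r$. By (6), all later points, including $0$, lie within $\frac98d_i$ of $p_i$. So every point $v'$ selected later satisfies $\|v'\|\le\frac92\|v\|$. Also, (6) with $l=M$ gives $\|v\|\le\|v-v'\|+r$.

Partition the unit sphere into at most $17^d$ cells of diameter at most $1/4$. Some cell contains the directions of five selected points. If $v$ precedes $v'$ among these five, then
$$\|v\|\le\big|\|v\|-\|v'\|\big|+\tfrac14\min(\|v\|,\|v'\|)+r.$$
Both norms exceed $4r$, so this forces $\|v'\|\ge\frac32\|v\|$. The fifth norm is therefore at least $(3/2)^4>9/2$ times the first, a contradiction. ∎

**Proof idea.** While the loss is much larger than it was at an earlier iterate, SGD is unlikely to move away from that iterate. Lemma 2 then confines almost all of a spike to a ball of radius $O(\sqrt{\log t})$. Inside this ball, the sum of the distances to all lower sublevel sets of $\mathcal L$ yields an exponential supermartingale. It shows that a rise of $k$ in the log-loss has probability at most about $e^{-k^2/(2h)}$. A union bound over $T$ starting times gives Theorem 1.

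By time $T$, the loss has been as low as about $e^{-k}$ with $k^2=\frac A2\log T$. A return to constant loss therefore has probability at most about $T^{-A/(4h)}$ per attempt. An attempt can start only from a state that makes appreciable progress along $w_*$. Since $\|w(T)\|=O(\sqrt T)$, there are at most about $\sqrt T$ such states. Comparing the two exponents gives $h<A/2$.

**Convergence rates.** Theorem 1 transfers the time-averaged bound (5) to the last iterate.

**Corollary 1.** Under Assumptions 1 and 2, if $F(s)=O(s^\alpha)$, then for every $\eta$ and $B$, almost surely
$$\mathcal L(w(t))\le t^{-\alpha/(\alpha+2)+o(1)}.$$

*Proof.* Take $u=T^{1/(\alpha+2)}(\log T)\,w_*$ in (5). This gives $\mathbb E\min_{s<T}\mathcal L(w(s))=O(T^{-\alpha/(\alpha+2)}\log^2T)$. Apply Markov's inequality and Borel–Cantelli along powers of two, and then Theorem 1. ∎

For example, every separable distribution with a bounded density on the ball has loss at most $t^{-1/3+o(1)}$.

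## 4 MAIN RESULT 2: ABOVE IT, MOST OF THE DATA CAN BE MISCLASSIFIED INFINITELY OFTEN

**Theorem 3.** For every $A\in[0,\infty)$ and $c\in(0,1)$, there is a distribution on $\mathbb R^3$ that satisfies Assumptions 1 and 2, has margin index $A$, and has the following property. For all $\eta$ and $B$ with $\eta/B>A/(2c^2)$, and every $w(0)$, almost surely
$$\limsup_{t\to\infty}\mathrm{err}(w(t))\ge c\qquad\text{and}\qquad\limsup_{t\to\infty}\mathcal L(w(t))=\infty.$$

Since $c$ can be arbitrarily close to one, the constant in Theorem 2 is exact.

**The distribution.** Write $\mathbb R^3=\mathbb R\times\mathbb R^2$, and let
$$a=\big(-\tfrac45,\tfrac35\big),\qquad b=\sqrt{1-c^2}\,\big(\tfrac45,\tfrac35\big),\qquad w_*=(0,0,1).$$
The cosine of the angle between $a$ and $b$ is $-7/25$. Take $\lambda_1$ large, and set
$$\lambda_{n+1}=\lambda_n^5,\qquad\gamma_n=e^{-\lambda_n},\qquad\sigma_n=\lambda_n^{-6},\qquad k_n=\sqrt{A\lambda_n}+\lambda_n^{1/4}.$$
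For each $n\ge1$, *stage $n$* consists of two atoms:
$$x_n^+=(\sigma_n,\gamma_na)\ \text{ with mass }\ \varepsilon_n=e^{-k_n},$$
$$x_n^-=(-c,\gamma_na)\ \text{ with mass }\ \varepsilon_n'=\Big(1-\frac1{\lambda_n}\Big)\frac{\varepsilon_n\sigma_n}{2c}.$$
The remaining mass is placed on $x_0=(c,b)$. For $\lambda_1$ large, depending only on $c$, all atoms lie in the unit ball and $\mu(x_0)\ge c$.

Every atom has a positive inner product with $w_*$. For $\frac35\gamma_n\le s<\frac35\gamma_{n-1}$ we have $F(s)=(1+o(1))\varepsilon_n$. The margin index is therefore $\lim k_n^2/\lambda_n=A$.

**Proof idea.** The proof is in Appendix B. Until time $T\approx\gamma_n^{-2}$, stage $n$ behaves like a nonseparable pair. Its heavier atom keeps the lighter one badly misclassified, so the first coordinate of $w$ performs an almost unbiased random walk.

The pair also moves $w$ slowly along $a$, which lowers $x_0^\top w$. To compensate, $x_0$ must have margin $O(\log T)$ at about $\sqrt T$ times. From each such time, the random walk lowers this margin to about $k_n$ with constant probability. An accelerating run of samples $x_n^-$ then makes it negative with probability about $e^{-k_n^2/(2hc^2)}$. Both the number of attempts and their success probability match the proof of Theorem 2.

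**Theorem 3 implications.** With $A=0$, SGD fails on one separable distribution at every fixed learning rate and minibatch size. Gradient descent on the same distribution, with $\eta\le4$, decreases the loss monotonically to zero, because $\mathcal L$ is convex and $\frac14$-smooth. The failure is therefore caused by the sampling noise.

The threshold also has a meaning for finite datasets. The estimates behind Theorem 2 depend on $\mu$ only through $d$ and an upper bound on $F$. Below the threshold, convergence is thus uniform over all datasets obeying that bound, whatever their size or minimum margin. Above it, convergence need not be uniform. To see this, move the mass of all stages after the $n$-th to $x_0$. This gives a weighted dataset of $2n+1$ points with no larger $F$. By Appendix B, SGD on it still misclassifies $x_0$ after a time $T_n\to\infty$, with probability tending to one.

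## 5 DISCUSSION AND RELATED WORKS

Nacson et al. (2019) obtained a sufficient learning rate proportional to $B$, for general smooth monotone losses on finite datasets. For the logistic loss and a given finite margin index, Theorems 2 and 3 show that the true worst-case threshold is proportional to $B$, and that it equals $AB/2$.

With a positive margin, Ji and Telgarsky (2018) bounded the population risk of averaged SGD. Wu et al. (2023) analyzed gradient descent at every learning rate, and Wu et al. (2024) bounded the time-averaged risk of SGD at every learning rate. Emmanouilidis et al. (2026a,b) study SGD with large learning rates on finite separable datasets. These settings all have $A=\infty$, so the threshold does not appear in them.

Without a margin, Telgarsky (2022) gives time-averaged guarantees on general data. Lei et al. (2018) prove almost sure convergence with decaying learning rates. Kühn et al. (2026) predict the exponent $1/3$ at a fixed learning rate in a teacher–student model, in agreement with Corollary 1.

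Last-iterate bounds for general smooth convex problems (Attia et al., 2025) hold in expectation and lose a power of $t$ that grows with $\eta$. Theorem 1 is specific to the logistic loss in fixed dimension, but it holds almost surely and loses only $t^{o(1)}$ at every $\eta$. Koren and Segal (2020) raised the question of how a fixed dimension helps the last iterate. We know of no earlier threshold or counterexample for almost sure convergence on separable distributions.

Several of our tools are borrowed. Lemma 1 follows the perceptron argument (Novikoff, 1962), as used by Ji and Telgarsky (2018). Its shift by $\eta/2$ is a scalar analogue of the shifted comparator of Wu et al. (2024). Comparing the last iterate with earlier ones follows Shamir and Zhang (2013). Lemma 2 resembles the angle arguments for self-contracted curves (Daniilidis et al., 2015). The exponential drift estimates are in the style of Hajek (1982).

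The results are asymptotic, and the lower-order terms in our bounds depend badly on $d$. By (5), the spikes in Theorem 3 occupy a vanishing expected fraction of the iterations. The case $\eta/B=A/2$, other losses, and infinite dimension remain open.

## 6 CONCLUSIONS

Separability alone does not give exact convergence with a fixed learning rate. For logistic regression in finite dimension, convergence is guaranteed when $\eta/B$ is below half the margin index, and it can fail at every larger value.

# Appendix

## A Proof of Theorems 1 and 2

Constants in Lemmas 3 and 4 may depend on $d$, $\eta$, $B$ and the parameters declared fixed, but not on $\mu$.

For a point $u$ and $\rho>0$, let $D(w)=(\|w-u\|^2+\rho^2)^{1/2}$. By (3) and concavity of the square root,
$$D(w(t+1))-D(w(t))\le h\sum_{i=1}^B\frac{\xi(x_{t,i};w(t),u)}{D(w(t))}.\tag{7}$$

Call a time interval $[\tau,t]$ *$(k,C)$-confined* if there is a point $u$ such that, for all $t'\in[\tau,t]$,
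$$\log\mathcal L(u)\le\psi(\tau)-k^{3/4},\qquad\psi(t')\ge\psi(\tau),\qquad\|w(t')-u\|\le Ck.\tag{8}$$

### A.1 Spikes are confined

**Lemma 3.** Fix $c_1,\delta>0$ and let $k=c_1\sqrt{\log T}$. There is $C\ge1$ such that, for large $T$, the following holds with probability at least $1-1/T$. Whenever $s<t\le T$ and $\psi(t)>\psi(s)+\delta k$, there is $\tau\in[s,t)$ such that $\psi(\tau)\le\psi(s)+\delta k$ and $[\tau,t]$ is $(k,C)$-confined.

*Proof.* With $M$ as in Lemma 2, put
$$\kappa=\frac{\delta k}{2M},\qquad\theta=\frac\kappa3,\qquad r=\eta+\frac{12h\log T}\kappa=O(k).$$
Consider $w,u$ with $\mathcal L(w)\ge e^\kappa\mathcal L(u)$. Take $\rho=\eta$, so that $y=\xi(x;w,u)/D(w)$ lies in $[-2,2]$. Bounding the exponential by its chords on $[-2,0]$ and $[0,2]$ gives
$$e^{\theta y}-1\le\tfrac12(1-e^{-2\theta})\,(e^{2\theta}y_+-y_-).$$
By (4), $\mathbb E\xi_+\le e^{\eta/2}\mathcal L(u)$ and $\mathbb E\xi_-\ge\mathcal L(w)-e^{\eta/2}\mathcal L(u)$. For large $T$ we have $e^\kappa\ge(1+e^{2\theta})e^{\eta/2}$, and hence $\mathbb Ee^{\theta y}\le1$.

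Fix times $t_1\le t_2\le T$ and take $u=w(t_1)$. Start the process $\exp(\theta D(w(\cdot))/h)$ at $t_2$, and stop it when $\psi<\psi(t_1)+\kappa$. By (7) and independence within the minibatch, it is a supermartingale. By the maximal inequality, $D$ increases by $r-\eta$ up to the stopping time with probability at most $T^{-4}$. A union bound over $(t_1,t_2)$ shows that, with probability at least $1-1/T$, for all $t_1\le t_2\le t_3\le T$,
$$\min_{[t_2,t_3]}\psi\ge\psi(t_1)+\kappa\quad\Longrightarrow\quad\|w(t_3)-w(t_1)\|\le\|w(t_2)-w(t_1)\|+r.\tag{9}$$

Now take $s,t$ as in the statement. For $1\le j\le M$, let $s_j$ be the last time in $[s,t]$ at which $\psi\le\psi(s)+2j\kappa$. Then $s_j<t$, we have $\psi\ge\psi(s_j)$ on $[s_j,t]$, and
$$\psi(s)+2j\kappa-\eta<\psi(s_j)\le\psi(s)+2j\kappa.$$
For large $T$, it follows that $\psi(s_j)\ge\psi(s_i)+\kappa$ whenever $i<j$. So by (9), the points $p_j=w(s_j)$ satisfy (6).

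Lemma 2 gives an index $i$ with $\|p_{i+1}-p_i\|\le8r$. Set $\tau=s_{i+1}$ and $u=p_i$. By (9), the iterates stay within $9r$ of $u$ on $[\tau,t]$. Since $r=O(k)$ and $\kappa\ge k^{3/4}$ for large $T$, (8) holds. ∎

### A.2 The probability of a confined spike

Let $E(\tau,k,C)$ be the event that, for some $t>\tau$, the interval $[\tau,t]$ is $(k,C)$-confined and $\psi(t)\ge\psi(\tau)+k$.

**Lemma 4.** Fix $\delta\in(0,1/4)$ and $C\ge1$. For large $k$ and every $\tau$,
$$\mathbb P\big(E(\tau,k,C)\mid\mathcal F_\tau\big)\le\exp\Big(-(1-4\delta)\frac{k^2}{2h}\Big).$$

*Proof.* Condition on $\mathcal F_\tau$. For integers $j\ge0$, define levels and closed convex sets
$$\phi_j=\psi(\tau)-k^{3/4}+j,\qquad K_j=\{u:\log\mathcal L(u)\le\phi_j\}.$$
We may assume $\mathrm{dist}(w(\tau),K_0)\le Ck$, since otherwise the event is impossible. With $\rho=\eta/\delta$, put
$$D_j(w)=\big(\mathrm{dist}(w,K_j)^2+\rho^2\big)^{1/2},\qquad\Phi(w)=\sum_{j\ge0}\big(D_j(w)-\rho\big).$$
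Let $\beta=1-3\delta$. We show that $e^{\beta\Phi/h}$ does not increase in expectation in a step from any state $w$ satisfying
$$\psi(\tau)\le\log\mathcal L(w)<\psi(\tau)+k,\qquad\mathrm{dist}(w,K_0)\le Ck.\tag{10}$$

*The increment.* Let $I$ be the least integer with $\phi_I\ge\log\mathcal L(w)+\eta$. Then $k^{3/4}\le I\le2k$. The terms of $\Phi$ with $j\ge I$ vanish both before and after the step. Let $u_j$ be the projection of $w$ onto $K_j$. Applying (7) to each $u_j$, we see that $\Phi$ increases by at most the sum of $h\,g(x^\top w)Z(x)$ over the minibatch, where
$$Z(x)=\sum_{i=1}^I\frac{z_i(x)}{D_{I-i}(w)},\qquad z_i(x)=x^\top(w-u_{I-i})+\frac\eta2.$$
Each summand is at most $1+\delta$, and each denominator is at most $2Ck$. Let $n(x)$ be the largest $i$ with $z_i(x)>-\delta i$, or $0$ if there is none. Since $n\le2k$,
$$Z\le(1+\delta)n-\frac{\delta(I^2-n^2)}{4Ck}\le(1+2\delta)n-\frac{\delta\sqrt k}{4C}.\tag{11}$$

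*The tail of $n$.* Define a probability measure by $d\nu=g(x^\top w)\,d\mu/G(w)$. If $z_i(x)>-\delta i$, then
$$g(x^\top w)\le e^{\eta/2+\delta i}\,\ell(x^\top u_{I-i}).$$
Moreover, $\mathcal L(u_{I-i})\le e^{\eta+1-i}\mathcal L(w)$. Applying (2) with $u_0$ gives $G(w)\ge\mathcal L(w)/(2Ck)$. Together these yield a constant $C'$ with
$$\nu(n=i)\le C'k\,e^{-(1-\delta)i}\qquad\text{for all }i\ge0.$$

*The supermartingale.* Since $\beta(1+2\delta)=1-\delta-6\delta^2$, (11) gives, for large $k$,
$$\mathbb E_\nu e^{\beta Z}\le C'k\,e^{-\beta\delta\sqrt k/(4C)}\sum_{i\ge0}e^{-6\delta^2i}\le1.$$
For $g\in[0,1]$ and real $z$, convexity gives $e^{gz}\le1+g(e^z-1)$. Hence
$$\mathbb E_\mu e^{\beta g(x^\top w)Z(x)}\le1+G(w)\big(\mathbb E_\nu e^{\beta Z}-1\big)\le1.$$
The samples in a minibatch are independent. So $e^{\beta\Phi/h}$, stopped when (10) first fails, is a supermartingale.

Initially, $\Phi(w(\tau))\le(k^{3/4}+1)Ck=o(k^2)$. On $E(\tau,k,C)$, the process stops at a state $w$ with $\log\mathcal L(w)\ge\psi(\tau)+k$. Since $\log\mathcal L$ is 1-Lipschitz, this state has $\mathrm{dist}(w,K_j)\ge k+k^{3/4}-j$. Therefore
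$$\Phi(w)\ge\sum_{j\ge0}(k-j)_+\ge k^2/2.$$
The maximal inequality completes the proof. ∎

### A.3 Theorem 1 proof

Fix $c_1>\sqrt{2h}$ and a small $\delta>0$ with $(1-4\delta)c_1^2>2h$. Let $k=c_1\sqrt{\log T}$. Suppose $\psi(t)>\psi(s)+(1+\delta)k$ for some $s<t\le T$. Then either the event of Lemma 3 fails, or $E(\tau,k,C)$ occurs for some $\tau<T$. By Lemma 4, this has probability at most
$$T^{-1}+T^{\,1-(1-4\delta)c_1^2/(2h)}.$$
The bound is summable along powers of two. Apply Borel–Cantelli, then let $\delta\downarrow0$ and $c_1\downarrow\sqrt{2h}$. ∎

### A.4 Theorem 2 proof

Choose $2h<A_1<A_2<A$, so that $F(s)\le\exp(-\sqrt{A_2\log(1/s)})$ for small $s$. Let $T$ be a large power of two, let $k=\sqrt{(A_1/2)\log T}$, and fix a small $\delta>0$.

*The loss becomes small.* Put $s_T=T^{-A_1/(2A_2)}$ and $u=(k/s_T)\,w_*$. Then $\mathcal L(u)\le F(s_T)+e^{-k}\le2e^{-k}$ and $\|u\|^2/T\le e^{-k}$. By (5) and Markov's inequality, except with probability $O(e^{-\delta k})$, some time $s<T/2$ has $\psi(s)\le-(1-\delta)k$.

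Assume this, and assume the event of Lemma 3. Suppose that $\psi(t)\ge-\delta k$ for some $t\in[T/2,T]$. Then there is a $(k,C)$-confined interval $[\tau,t]$ with $\psi(\tau)\le-(1-2\delta)k$. In particular, $E(\tau,(1-3\delta)k,4C)$ occurs.

*Few times can serve as $\tau$.* Let $H(w)=\mathbb E[g(x^\top w)\,x^\top w_*]>0$. By (2) and (8),
$$G(w(t))\ge\frac{e^{-\delta k}}{2Ck}.$$
On the other hand, $F(T^{-\delta/2})\le e^{-\sqrt\delta\,k}$, which is less than half of this for large $T$. Hence $H(w(t))\ge\frac12T^{-\delta/2}G(w(t))$. The function $\log H$ is 1-Lipschitz, and $\|w(t)-w(\tau)\|\le2Ck=o(\log T)$. It follows that
$$H(w(\tau))\ge T^{-\delta}.\tag{12}$$

By (1) and Lemma 1,
$$\eta\sum_{\tau<T}\mathbb E\,H(w(\tau))=\mathbb E\,w_*^\top\big(w(T)-w(0)\big)=O(\sqrt T).$$
So the expected number of times $\tau<T$ satisfying (12) is $O(T^{1/2+\delta})$. Condition (12) is $\mathcal F_\tau$-measurable, so Lemma 4 gives
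$$\mathbb P\Big(\max_{T/2\le t\le T}\psi(t)\ge-\delta k\Big)=O\Big(e^{-\delta k}+T^{-1}+T^{\frac12+\delta-(1-4\delta)(1-3\delta)^2\frac{A_1}{4h}}\Big).$$
Since $A_1>2h$, the last exponent is negative for small $\delta$. The bound is then summable along powers of two, so $\mathcal L(w(t))\to0$ almost surely. Finally, $\mathrm{err}\le\mathcal L/\log2$. ∎

## B Proof of Theorem 3

Fix $\eta$, $B$ and $w(0)$ with $2hc^2>A$. We study stage $n$ as $n\to\infty$, and drop its index. Put
$$T=\lfloor\gamma^{-2}\lambda^{-4}\rfloor,\qquad W=\sqrt k.$$
Write $w=(p,v)\in\mathbb R\times\mathbb R^2$ and $m=x_0^\top w=cp+b^\top v$. We prove that
$$\mathbb P\big(m(t)\le-W\text{ for some }t\in[2T,4T]\big)\to1.\tag{13}$$
At such a time the error is at least $c$ and the loss is at least $cW$. Events whose probabilities tend to one occur infinitely often almost surely, so (13) proves the theorem.

The parameters satisfy
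$$\log T=(2+o(1))\lambda,\qquad k^2=\big(\tfrac A2+o(1)\big)\log T,\qquad\log\lambda=o(W).$$
Each of $\varepsilon$, $\varepsilon'$, $\sigma$ and $\gamma_{n-1}$ is $T^{-o(1)}$. The later stages have total mass $o(T^{-2})$. By Lemma 1, surely
$$\gamma\,|a^\top v(t)|=O(\lambda^{-2})\qquad\text{for }t\le4T.\tag{14}$$

### B.1 The margin of $x_0$ is often small

By Theorem 1, with probability tending to one, $\mathcal L(w(t))\le T^{o(1)}$ for all $t\le4T$. We work on this event in this subsection. Using $\ell(z)\ge-z$ and (14),
$$\mathcal L(w)\ge\max\big\{\varepsilon'(cp-1),\ \varepsilon(-\sigma p-1),\ -cm\big\}.$$
Hence $|p|\le T^{o(1)}$ and $b^\top v\ge-T^{o(1)}$ on $[0,4T]$.

Since $a^\top b<0$, only samples of $x_0$ can increase $b^\top v$. They do so by at most $\eta\min(1,e^{-m})$ per step. Whenever $b^\top v>\max|p|+2\lambda$, we have $m>2\lambda$, and this increase is at most $\eta/T$. Thus $|b^\top v|\le T^{o(1)}$ on $[0,4T]$.

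By (1), $v(t)=v(0)+U(t)a+V(t)b$ with $U$ and $V$ nondecreasing. Here $V$ collects the contributions of $x_0$. The bound on $b^\top v$ gives
$$V=\frac{|a^\top b|}{\|b\|^2}\,U\pm T^{o(1)},\qquad a^\top v=\Big(1-\frac{49}{625}\Big)U\pm T^{o(1)}.\tag{15}$$

By (14), at every time $t\le4T$ one of $x^\pm$ has margin at most $1$. It is sampled with conditional probability at least $\varepsilon'$, and then $U$ increases by at least $h\gamma/4$. By Azuma's inequality, with probability tending to one, $U$ increases by at least $h\gamma\varepsilon'T/8=T^{1/2-o(1)}$ on each of $[0,T]$ and $[2T,3T]$.

Let $\mathcal O$ be the set of states at which all atoms of earlier stages have margin at least $T^{1/4}$. With probability tending to one:

**(i)** $w(t)\in\mathcal O$ for all $t\in[T,4T]$. Indeed, these margins are at least $\gamma_{n-1}a^\top v-|p|$, which is at least $T^{1/2-o(1)}$ by (15).

**(ii)** At least $T^{1/2-o(1)}$ times in $[2T,3T]$ have $m\le2\lambda$. Indeed, by (15), $V$ increases by at least $T^{1/2-o(1)}$ on this interval. Steps with $m>2\lambda$ contribute at most $\eta$ in total, and every other step contributes at most $\eta$.

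### B.2 The atom $x^-$ stays misclassified

Suppose $t\le4T$, $w(t)\in\mathcal O$ and $p(t)\le\lambda^4$. By (14), one sample $x$ adds at least $h\zeta(x)$ to $p$, where
$$\zeta(x^+)=\sigma\big(\tfrac12-O(\lambda^{-2})\big),\qquad\zeta(x^-)=-c,\qquad\zeta(x_0)=0.$$
On earlier stages $\zeta=-e^{-T^{1/4}}$, and on later stages $\zeta=-1$. By the choice of $\varepsilon'$, we have $\mathbb E\zeta\ge\varepsilon\sigma/(3\lambda)$ and $\mathbb E\zeta^2=O(\varepsilon\sigma)$. Therefore
$$\mathbb E\,e^{-h\zeta/\lambda^2}\le1-\omega,\qquad\omega=\frac{h\varepsilon\sigma}{4\lambda^3}=T^{-o(1)}.$$

Let $Y(t)=e^{-p(t)/\lambda^2}\,\mathbf 1\{w(s)\in\mathcal O\text{ for all }T\le s<t\}$. Treating the cases $p\le\lambda^4$ and $p>\lambda^4$ separately gives
$$\mathbb EY(t+1)\le(1-\omega)\,\mathbb EY(t)+2e^{-\lambda^2}.$$
Also $Y(T)\le e^{O(\sqrt T)}$ by Lemma 1. So for $t\in[2T,4T]$,
$$\mathbb EY(t)\le e^{O(\sqrt T)-\omega T}+2e^{-\lambda^2}/\omega=o(1/T).$$

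Call a state *regular* if it lies in $\mathcal O$ and has $p\ge\lambda^2$. Markov's inequality, a union bound and (i) show that, with probability tending to one:

**(iii)** $w(t)$ is regular for all $t\in[2T,4T]$.

### B.3 One attempt

**Lemma 5.** There is $N_*=T^{o(1)}$ with the following property. Start at any stopping time $\tau\le3T$ with $m(\tau)\le2\lambda$. With conditional probability at least $T^{-A/(4hc^2)-o(1)}$, SGD reaches within $N_*$ steps a state that is irregular or has $m\le-W$.

*Proof.* Consider a regular state at a time at most $4T$. By (14) and $a^\top b<0$, a sample $x^\pm$ adds at most $\chi(x^\pm)$ to $m$, where
$$\chi(x^+)=\tfrac12hc\sigma(1+1/\lambda),\qquad\chi(x^-)=-hc^2(1-1/\lambda).$$
Set $\chi=0$ on all other atoms. Samples of $x_0$ add at most $\eta e^{-m}$ per step. Earlier stages add at most $1$ in total over $T$ regular steps.

Let $m_i=k+W-iW$. We lower $m$ in phases, where phase $i$ aims at $m\le m_i$. Each phase ends as soon as its aim is met, and the next phase uses fresh samples. Reaching an irregular state already counts as success, so below we assume that all visited states are regular.

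*Phase 0.* Allow $N_0=\lceil\lambda^2/(\varepsilon\sigma)\rceil\le e^{m_0}$ steps. We have $\mathbb E\chi=O(\varepsilon\sigma/\lambda)$ and $\mathrm{Var}\,\chi=\Theta(\varepsilon\sigma)$. So the sum of $\chi$ over the $BN_0$ samples has mean $O(\lambda)$, variance $\Theta(\lambda^2)$, and bounded independent summands.

By the central limit theorem, with probability bounded away from zero this sum is at most $-3\lambda$ and no later stage is sampled. If $m$ stayed above $m_0$ on this event, it would end below $2\lambda-3\lambda+\eta+1<0$. This is a contradiction, so the aim is met.

*Phase $i$, for $1\le i\le\lfloor W\rfloor$.* Here $W\le m_i\le k$. Allow $N_i=\lceil e^{m_i}\rceil\le2/\varepsilon$ steps, and put
$$J=\Big\lceil\frac{W+2\eta+1}{hc^2(1-1/\lambda)}\Big\rceil=(1+o(1))\frac W{hc^2}.$$
Consider the event that exactly $J$ of the $BN_i$ samples equal $x^-$, and all the others are $x_0$ or belong to earlier stages. If $m$ stayed above $m_i$, then $x_0$ would add at most $2\eta$ in total. So $m$ would end at or below $m_{i-1}-W=m_i$, and the aim is met on this event.

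Since $N_i\varepsilon'/J\ge e^{-(i-1)W-O(\log\lambda)}$ and $\log\lambda=o(W)$, the event has probability at least
$$\binom{BN_i}J(\varepsilon')^J(1-2\varepsilon)^{BN_i}\ge\Omega(1)\Big(\frac{N_i\varepsilon'}J\Big)^J\ge e^{-iWJ}.$$

*Last phase.* Now $m\le2W$. If the next $\lceil4W/(\eta c^2)\rceil$ minibatches contain only $x^-$, then $m\le-W$. This has probability $(\varepsilon')^{O(W)}=e^{-O(k^{3/2})}$.

The phases take $T^{o(1)}$ steps in total. They all succeed with probability at least
$$\exp\Big(-WJ\sum_{i\le W}i-O(k^{3/2})\Big)=\exp\Big(-(1+o(1))\frac{k^2}{2hc^2}\Big)=T^{-A/(4hc^2)-o(1)}.\qquad∎$$

### B.4 Completing the proof

Choose $\delta>0$ with $\frac12-\delta>A/(4hc^2)$. Let $\tau_1$ be the first time $t\ge2T$ with $m(t)\le2\lambda$. Let $\tau_{j+1}$ be the first such time with $t\ge\tau_j+N_*$. By (ii), with probability tending to one, at least $R=\lceil T^{1/2-\delta}\rceil$ of these stopping times are at most $3T$.

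By Lemma 5, the probability that the first $R$ attempts all start by time $3T$ and all fail is at most
$$\big(1-T^{-A/(4hc^2)-o(1)}\big)^R\to0.$$
On the event (iii), a successful attempt reaches $m\le-W$ by time $4T$. This proves (13), and hence Theorem 3. ∎
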